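# Centroid Ambiguity in Inverse Reinforcement Learning: Every Compact Euclidean Set Occurs as a Set of Wasserstein Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse reinforcement learning (IRL), many rewards explain the same expert. One proposed remedy represents them as probability measures and selects their centroid, which minimizes the sum of Wasserstein distances. This paper determines how badly that selection can fail to be unique for the distance $W_2$ in the plane. For $N\ge3$ measures, at least one of which has a density, the possible sets of centroids are, up to homeomorphism, exactly the nonempty compact subsets of $\mathbb R^{N-1}$. This happens although every weighted barycenter of the measures is unique. In every finite Markov decision process, there are three smooth positive rewards that agree on the expert, while every deterministic policy is the only optimal policy of one of their centroids. Computing the centroid objective is NP-hard in the plane, where barycenters can be computed in polynomial time.

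## 1 Introduction

An optimal policy does not determine the reward that produced it [1], so an IRL method needs a rule for choosing among rewards. Averaging is a natural rule. Lazzati and Metelli [2] compute linear centroids of feasible reward sets, and Millard and Baheri [3] fuse learned rewards by Wasserstein barycenters. Baheri [4] proposed minimizing the sum of *unsquared* Wasserstein distances to $N$ rewards that induce the expert's policy. Theorem 2 of [4] asserts that this centroid exists, and that strict convexity of the ground metric makes it unique.

In optimal transport (OT), this centroid is called a Wasserstein median. Its two closest relatives are convex problems. With squared $W_2$ distances one obtains the barycenter, which is unique when one input has a density [5] and is computable in polynomial time in fixed dimension [6]. With $W_1$, the medians form a convex set, as shown by Carlier, Chenchene and Eichinger [7], who leave aside the nonconvex case $p>1$.

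For $W_2$ medians, existence and algorithms are treated in [8], and the Gaussian case in [9]. Xu and Yao [10] describe uniqueness as largely open, and verify it for non-collinear location families and for families of diagonal Gaussians. Nonuniqueness is known for related objects: medians of persistence diagrams [11], barycenters with signed weights [12], and Fréchet means on noncontractible Alexandrov spaces [13]. The hardness results for barycenters in [14] and [15] require growing dimension or a sparsity constraint.

We classify the possible sets of $W_2$ medians and draw consequences for policies and computation. The main tool is an exactly solvable planar transport problem. Copies of it allow us to prescribe the barycenter cost as a function of the weights. We combine it with three existing ideas: Weiszfeld's reweighting [16], applied to Wasserstein medians in [8]; Fourier expansion into ridge functions [17, 18]; and letting one coordinate dominate the transport cost [19].

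## 2 Preliminaries

For measures $\mu,\nu$ on $\mathbb R^2$ with equal finite mass and finite second moments, let
$$W_2^2(\mu,\nu)=\min_\gamma\int|x-x'|^2\,d\gamma(x,x'),$$
where $\gamma$ ranges over their couplings. The probability measures on a compact set form a compact space under $W_2$, and $W_2$ metrizes their weak convergence.

A *system* is a tuple $\boldsymbol\mu=(\mu_1,\dots,\mu_N)$ of compactly supported nonnegative measures of equal finite mass. Let $\Lambda$ be the set of strictly positive weight vectors with sum one. The *barycenter cost* at $\lambda\in\Lambda$ is
$$V(\lambda)=\min_\nu\sum_i\lambda_iW_2^2(\nu,\mu_i)=\min_\gamma\int\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2\,d\gamma. \tag{1}$$
The second expression is the standard multimarginal formulation, in which $\gamma$ has marginals $\mu_1,\dots,\mu_N$ [5, 6]. A minimizing $\nu$ is a *$\lambda$-barycenter*. If $\mu_1$ is absolutely continuous, the $\lambda$-barycenter is unique [5].

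## 3 Problem Formulation

Fix a discounted Markov decision process with $S$ states and $A\ge2$ actions, and a deterministic expert policy $\pi^*$. The representation of rewards by measures is left unspecified in [4], so we fix one.

Divide the unit square into an $S\times A$ grid of congruent cells $C_{s,a}$. A *reward* is a probability measure $\mu$ on the square, and its *table* is $r_\mu(s,a)=\mu(C_{s,a})$. We say that $\mu$ *induces* $\pi$ if $\pi$ is the only stationary policy that is optimal from every state for $r_\mu$.

As in Theorem 2 of [4], with $p=2$, define
$$J(\nu)=\sum_{i=1}^NW_2(\nu,\mu_i),\qquad \operatorname{Cent}(\boldsymbol\mu)=\operatorname*{argmin}_\nu J(\nu).$$
We address two questions.

**1. Classification.** Which spaces occur as $\operatorname{Cent}(\boldsymbol\mu)$?

**2. Selection.** Must a centroid induce the expert's policy, and can one be chosen continuously or efficiently?

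## 4 Theoretical Results

The first theorem gives an elementary restriction on the set of centroids. The second, which is the main result, shows that there is no other topological restriction. All proofs are in the supplementary material.

**Theorem 1: An Upper Bound on Centroid Ambiguity.** *For every system, $\operatorname{Cent}(\boldsymbol\mu)$ is nonempty and compact. If $\mu_1$ is absolutely continuous, it is homeomorphic to a subset of $\mathbb R^{N-1}$.*

**Implications.** The hypothesis that makes barycenters unique leaves centroids with at most $N-1$ degrees of freedom.

**Theorem 2: Universality of Centroid Sets.** *Let $N\ge3$, and let $K\subset\mathbb R^{N-1}$ be nonempty and compact. There are rewards $\mu_1,\dots,\mu_N$, all inducing $\pi^*$, such that $\mu_1$ has a $C^\infty$ density and $\operatorname{Cent}(\boldsymbol\mu)$ is homeomorphic to $K$.*

**Implications.** The centroids of three planar measures can form a finite set of any size, a Cantor set, a Sierpiński carpet or a disc. The Euclidean plane is strictly convex, so the uniqueness assertion of [4] is false when its hypothesis is read as a condition on the ground space.

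Both the number three and the dimension two are minimal. For two measures, one with a density, the centroids form the geodesic between them. On the line, quantile functions identify Wasserstein space with a convex subset of a Hilbert space, so the centroids form a point or a segment.

**Theorem 3: Every Policy from Three Smooth Rewards.** *There are three rewards with strictly positive $C^\infty$ densities and identical tables, all inducing $\pi^*$, such that each of the $A^S$ deterministic policies is induced by one of their centroids. There is also a line segment of triples of strictly positive $C^\infty$ rewards, all inducing $\pi^*$, along which no choice of centroid is continuous.*

**Implications.** Smoothness and positivity of all inputs give no bound on the number of centroids. Agreement of the inputs on the expert places no restriction on the policy of a centroid. No tie-breaking rule makes the selection stable under small perturbations.

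**Theorem 4: Hardness in the Plane.** *Given $N$ finitely supported probability measures on $\mathbb R^2$ with rational atoms and masses, it is NP-hard to approximate $\min J$ within a factor $1+N^{-40}$. This remains true when $\nu$ must be supported on a finite set given in the input.*

**Implications.** Unless $\mathrm P=\mathrm{NP}$, there is no fully polynomial approximation scheme. For the same inputs, the problem with squared distances can be solved exactly in polynomial time [6].

## 5 Discussion

A centroid distinct from the inputs is a barycenter whose weights are inversely proportional to its distances from them. In our examples, the ambiguity arises in the choice of these weights. This is why uniqueness of barycenters does not remove it.

The results have limits. They concern $p=2$, and the centroid is not constrained to induce $\pi^*$. In Theorem 2, only $\mu_1$ is absolutely continuous. When all inputs are smooth, we prove that the number of centroids is unbounded, but not full universality. Theorem 3 uses tables close to a constant and exploits the location of mass within cells. Theorem 4 lets $N$ grow and does not settle the complexity for three inputs.

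## 6 Conclusion

Under the standard hypothesis for uniqueness of barycenters, the set of centroids of $N\ge3$ planar rewards is nonempty, compact and embeddable in $\mathbb R^{N-1}$. No stronger topological conclusion holds. Using this centroid to resolve reward ambiguity therefore requires further assumptions on the rewards or further constraints on the minimizer.

## 7 Supplementary Material

Multiplying all masses by $a$ and all lengths by $r$ multiplies $V$ and $\min J^2$ by $ar^2$. We therefore normalize masses only at the end of each construction. Write
$$w_{ij}=\lambda_i\lambda_j,\qquad e=\sum_{i<j}w_{ij},\qquad H=\sum_i\lambda_i^{-1},\qquad F=HV,\qquad \kappa=\binom N2.$$
Let $u=(1/N,\dots,1/N)$ and $\Omega=\{\lambda\in\Lambda:\min_i\lambda_i\ge1/(2N)\}$. A *form* is a function $Q=\sum_{i<j}q_{ij}w_{ij}$, with norm $\|Q\|=\max|q_{ij}|$.

For $t_1,\dots,t_N\ge0$, we have
$$\Big(\sum_it_i\Big)^2=\inf_{\lambda\in\Lambda}H(\lambda)\sum_i\lambda_it_i^2. \tag{2}$$
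One inequality is Cauchy–Schwarz. For the other, take $\lambda_i\propto1/(t_i+\varepsilon)$ and let $\varepsilon\to0$. A given $\lambda$ attains the infimum exactly when $\lambda_it_i$ is independent of $i$.

### Proof of Theorem 1

Let $C$ be the convex hull of the supports. Projection onto $C$ strictly decreases $J(\nu)$ unless $\nu$ is supported in $C$. The measures of the given mass on $C$ form a compact space on which $J$ is continuous. This proves the first assertion.

The continuous map $\nu\mapsto(W_2(\nu,\mu_i))_i$ sends the centroids into the hyperplane $\sum_it_i=\min J$. By compactness, it suffices to show that this map is injective. If $t_i=0$ for some $i$, then $\nu=\mu_i$. Otherwise take $\lambda_i\propto1/t_i$. For every $\nu'$, (2) gives
$$H\sum_i\lambda_iW_2^2(\nu',\mu_i)\ge J(\nu')^2\ge J(\nu)^2=H\sum_i\lambda_it_i^2.$$
Thus $\nu$ is the unique $\lambda$-barycenter, and is determined by $(t_i)$. ∎

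### Proof of Theorem 2

From now on, $N\ge3$ and $n=N-1$.

**Lemma 1 (Reduction to weights).** *We have $\min J^2=\inf_\Lambda F$. Suppose that $\inf_{\Lambda\setminus\Omega}F>\inf_\Omega F$. Then the centroids are exactly the $\lambda$-barycenters with $\lambda\in\operatorname{argmin}F$. If also $\mu_1$ is absolutely continuous, then $\operatorname{Cent}(\boldsymbol\mu)$ is homeomorphic to $\operatorname{argmin}F$.*

**Proof.** The first assertion follows from (2) by exchanging the infima over $\nu$ and $\lambda$.

Let $\nu$ be a centroid and put $t_i=W_2(\nu,\mu_i)$. If some $t_i$ vanishes, the infimum in (2) is approached outside $\Omega$. This gives $\inf_{\Lambda\setminus\Omega}F\le\inf_\Lambda F$, a contradiction. So the weights $\lambda(\nu)\propto(1/t_i)_i$ are defined, and at these weights
$$F\le H\sum_i\lambda_it_i^2=J(\nu)^2=\inf F.$$
Hence $\lambda(\nu)$ minimizes $F$, and $\nu$ is a $\lambda(\nu)$-barycenter.

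Conversely, let $\lambda$ minimize $F$ and let $\nu$ be a $\lambda$-barycenter. Then $J(\nu)^2\le F(\lambda)=\min J^2$. So $\nu$ is a centroid, and equality in (2) gives $\lambda=\lambda(\nu)$. When barycenters are unique, $\nu\mapsto\lambda(\nu)$ is therefore a continuous bijection from a compact space onto $\operatorname{argmin}F$. ∎

**Lemma 2 (Separated systems add).** *Consider finitely or countably many systems $\boldsymbol\mu^m$, with finite total mass and bounded union of supports. Suppose that $\boldsymbol\mu^m$ is supported in the closed disc $B(z_m,r_m)$, with $r_m>0$, and that the discs $B(z_m,7r_m)$ are disjoint. Then the sum of the systems has cost $V=\sum_mV^m$. Each of its $\lambda$-barycenters is a sum of $\lambda$-barycenters of the $\boldsymbol\mu^m$.*

**Proof.** Adding barycenters gives $V\le\sum_m V^m$. For the converse, take any $\nu$ and optimal plans $\gamma_i$ from $\nu$ to $\sum_m\mu_i^m$. Put $B_m=B(z_m,r_m)$ and $B_m'=B(z_m,4r_m)$. Let $M_m$ be the mass of $\boldsymbol\mu^m$, and put $M_m'=\nu(B_m')$. With $p_m$ the projection onto $B_m$, define
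$$\nu^m=\min(1,M_m/M_m')\,(p_m)_\#(\nu|_{B_m'})+(M_m-M_m')_+\delta_{z_m}.$$
The first term is zero if $M_m'=0$. The measure $\nu^m$ has mass $M_m$.

Call a pair *local* if it lies in some $B_m'\times B_m$, and put $g_{im}=\gamma_i(B_m'\times B_m)$. Projecting and rescaling this part of $\gamma_i$ gives a partial plan from $\nu^m$ to $\mu_i^m$ of no greater cost. The unmatched mass is at most $\max(M_m,M_m')-g_{im}$, and it can be matched at cost at most $4r_m^2$ per unit.

This mass is at most the $\gamma_i$-mass of the nonlocal pairs whose first point is in $B_m'$ or whose second point is in $B_m$. Such pairs have length at least $3r_m$, and each is counted for at most two values of $m$. Hence
$$\sum_mW_2^2(\nu^m,\mu_i^m)\le\int_{\rm local}|x-x'|^2d\gamma_i+\frac89\int_{\rm nonlocal}|x-x'|^2d\gamma_i.$$
Summing with weights $\lambda_i$ gives $\sum_m V^m\le V$. If $\nu$ is a barycenter, the nonlocal integrals must vanish. Then $\nu=\sum_m\nu|_{B_m'}$, and each summand attains $V^m$. ∎

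The next lemma gives the exactly solvable problem. Put $D=\lambda_1(1-\lambda_1)=\sum_{i\ge2}w_{1i}$.

**Lemma 3 (The switch).** *Let $|c_j|\le1/3$ for $j\ne2$, and put $\ell=\sum_{j\ne2}c_jw_{2j}$. Let $\xi,Z$ be independent random variables in $[-1,1]$ with $\mathbb E\xi=0$. With $L=6N$, define*
$$\begin{aligned}
\mu_1&=\operatorname{Law}(-L+\xi,\,c_1-Z)+\operatorname{Law}(\xi,\,Z)+\operatorname{Law}(L+\xi,\,-Z),\\
\mu_2&=\delta_{(0,1)}+\delta_{(0,-1)}+\delta_{(L,0)},\\
\mu_j&=\delta_{(-L,c_j)}+\delta_{(0,1)}+\delta_{(0,-1)}\qquad(j\ge3).
\end{aligned}$$
*There is a form $Q$ with $\|Q\|\le10L^2$ such that*
$$V=Q-2\,\mathbb E|2DZ-\ell|\qquad\text{on }\Omega.$$

**Proof.** Put $m_i=\int|x|^2d\mu_i$. The cost of a coupling $\gamma$ in (1) is
$$\sum_{i<j}w_{ij}(m_i+m_j)-2\int\sum_{i<j}w_{ij}\langle x_i,x_j\rangle\,d\gamma.$$
We maximize the last integral, treating its two coordinates in turn.

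Let $\alpha_i\in\{-1,0,1\}$ record whether $x_i$ is in the left, middle or right group. The point $x_1$ determines the values of $\xi$ and $Z$. We write $z$ for the latter. Call a tuple *aligned* if
$$\alpha_1=1\iff\alpha_2=1,\qquad \alpha_1=-1\iff\alpha_j=-1\quad\text{for all }j\ge3.$$
For $i\ge2$, let $b_i$ be the $\gamma$-mass on which the condition involving $\alpha_i$ fails. Let $b\le\sum_i b_i$ be the mass of the unaligned tuples.

*Horizontal coordinates.* Each event in the displayed equivalences has mass one, and $\xi$ has mean zero in each group. Therefore, for $i\ge2$,
$$\int\alpha_1\alpha_i\,d\gamma\le1-b_i/2,\qquad\int\xi\alpha_i\,d\gamma\le b_i.$$
For $j,k\ge3$, we also have $\int\alpha_2\alpha_j\,d\gamma\le0$ and $\int\alpha_j\alpha_k\,d\gamma\le1$. On $\Omega$, we have $(L^2/2-L)w_{1i}\ge4$. So the horizontal contribution is at most
$$L^2\Big(e-\sum_{j\ge3}w_{2j}\Big)-4b, \tag{3}$$
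with equality when $b=0$.

*Vertical coordinates.* Let $h_i$ be the height of $x_i$. For $i\ge2$, put $s_i=h_i\mathbf 1_{\{\alpha_i=0\}}$, so that $\int s_i\,d\gamma=0$. With $\theta=\ell/(2D)$, the vertical contribution equals $\int X\,d\gamma$, where
$$X=\sum_{i<j}w_{ij}h_ih_j+\theta\sum_{i\ge2}w_{1i}s_i-2D\theta s_2.$$
Put $k(z)=(c_1-z)\sum_{j\ge3}w_{1j}c_j+\sum_{3\le i<j}w_{ij}c_ic_j$. On aligned tuples,
$$X=\begin{cases}
w_{12}(\theta-z)s_2+k(z),&\alpha_1=-1,\\[2pt]
(z-\theta)\sum_{i\ge2}w_{1i}s_i+2\theta\sum_{j\ge3}w_{1j}(s_j-s_2)+\sum_{2\le i<j}w_{ij}s_is_j,&\alpha_1=0,\\[2pt]
(\theta-z)\sum_{j\ge3}w_{1j}s_j+\sum_{3\le i<j}w_{ij}s_is_j,&\alpha_1=1.
\end{cases}$$
On $\Omega$ we have $1-\lambda_1\ge1/3$, and hence $2|\theta|w_{1j}\le w_{2j}$. In the middle case, $s_2s_j=1-|s_j-s_2|$. It follows that $X\le\psi(x_1)$ on aligned tuples, where
$$\psi=\begin{cases}
w_{12}|z-\theta|+k(z),&\alpha_1=-1,\\[2pt]
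D|z-\theta|+\sum_{2\le i<j}w_{ij},&\alpha_1=0,\\[2pt]
(D-w_{12})|z-\theta|+\sum_{3\le i<j}w_{ij},&\alpha_1=1.
\end{cases}$$

On every tuple, $|h_i|\le4/3$, $e\le1/2$ and $|\ell|\le1/12$. These give $X\le8/9+1/8$ and $\psi\ge-2/9$, so $X\le\psi+2$. The vertical contribution is thus at most $\int\psi\,d\mu_1+2b$. Adding (3), the integral to be maximized is at most
$$L^2\Big(e-\sum_{j\ge3}w_{2j}\Big)+\mathbb Ek(Z)+\sum_{2\le i<j}w_{ij}+\sum_{3\le i<j}w_{ij}+2D\,\mathbb E|Z-\theta|. \tag{4}$$

*Attainment.* Put $\sigma=1$ if $z\ge\theta$, and $\sigma=-1$ otherwise. Use aligned tuples with $s_2=-\sigma$ on the left, all $s_i=\sigma$ in the middle, and $s_j=-\sigma$ for $j\ge3$ on the right. Each atom $(0,\pm1)$ receives mass $\mathbb P(\sigma=1)+\mathbb P(\sigma=-1)=1$. This is therefore a coupling, and it attains (4).

The last term of (4) is $\mathbb E|2DZ-\ell|$. The other terms constitute a form of norm at most $L^2+3$. Since $m_i\le3L^2$, the bound on $\|Q\|$ follows. ∎

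**Lemma 4 (Realizing forms).** *Every form $Q$ with $\|Q-e\|\le1/(4N)$ is the cost, on all of $\Lambda$, of a system that depends affinely on $Q$ and lies in a fixed disc of radius $O(N^2)$. The system can be chosen finitely supported, or with $\mu_1$ having a $C^\infty$ density.*

**Proof.** For $I\subset\{1,\dots,N\}$, the system $\mu_i=\delta_{(\mathbf 1_I(i),0)}$ has cost $d_I=\sum_{i\in I,\,j\notin I}w_{ij}$. We have
$$w_{ij}=\frac{d_{\{i\}}+d_{\{j\}}-d_{\{i,j\}}}2,\qquad e=\frac14\sum_id_{\{i\}}+\frac1{4N-8}\sum_{i<j}d_{\{i,j\}}.$$
Expand $e$ by the second identity and $Q-e$ by the first. This gives $Q=\sum_{|I|\in\{1,2\}}b_Id_I$, with positive coefficients that are affine in $Q$, and with $b_{\{1\}}>1/8$. Give the systems masses $b_I$, translate them apart, and apply Lemma 2.

For the smooth version, replace the first measure of each system by a smooth bump with the same mean and variance $\sigma^2$. This adds $\sigma^2d_{\{1\}}$ to each cost per unit mass. Compensate by replacing $b_{\{1\}}$ with
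$$\frac{b_{\{1\}}-\sigma^2\sum_{I\ne\{1\}}b_I}{1+\sigma^2}.$$
This is positive for a small $\sigma$ depending only on $N$. ∎

**Lemma 5.** *On $\Lambda$,*
$$eH-\kappa\ge\tfrac12(\max_i\lambda_i-\min_i\lambda_i)^2\ge\frac{|\lambda-u|^2}{2N}.$$
*In particular, $eH\ge\kappa+1/(8N^2)$ outside $\Omega$.*

**Proof.** Expanding and using $\sum_i\lambda_i=1$ gives
$$eH-\kappa=\frac12\sum_k\lambda_k\sum_{i<j,\ i,j\ne k}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}.$$
Keep one term in which $\lambda_i,\lambda_j$ are the largest and smallest weights. In that term, $\lambda_k\ge\lambda_i\lambda_j$. The other assertions follow because $1/N$ lies between the smallest and largest weights. ∎

We now choose coordinates in which switches give ridge functions. Put
$$v_j=\frac{w_{2j}}{2D}\quad(j\ne2),\qquad y=v(\lambda)-v(u)\in\mathbb R^n.$$
Here $v_j(u)=1/(2n)$. The map $v$ is a diffeomorphism from $\Lambda$ onto $(0,\frac12)\times(0,\infty)^{N-2}$, with inverse determined by
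$$\frac{\lambda_j}{\lambda_1}=\frac{v_j}{v_1}\quad(j\ge3),\qquad\lambda_2=\frac{2v_1}{1-2v_1}\sum_{j\ge3}\lambda_j.$$
The product of $D$ and any affine function of $y$ is a form.

A *ridge sum* is an expression
$$\Psi(y)=\Psi_0(y)+\sum_{m\ge1}a_m\,\mathbb E|T_m-\langle\omega_m,y\rangle|,$$
where $\Psi_0$ is affine, $\omega_m\in[-1,1]^n$, each $T_m$ is a random variable in $[-1,1]$, $a_m\ge0$, and $\sum m^4a_m<\infty$. Its *size* is $\|D\Psi_0\|+\sum a_m$.

A sequence *decays rapidly* if it is $O(m^{-q})$ for every $q$. The ridge sum is *smooth* if the measures $a_m\operatorname{Law}(T_m)$ have $C^\infty$ densities on $\mathbb R$ whose $C^k$ norms decay rapidly for every $k$.

**Proposition (Prescribing the barycenter cost).** *Let $P$ be a form and $\Psi$ a ridge sum with*
$$\|P\|+\operatorname{size}(\Psi)\le\varepsilon_N:=10^{-4}N^{-6}.$$
*There is a system, supported in a fixed disc of radius $O(N^2)$, such that*
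$$V=e+P-D\Psi\quad\text{on }\Omega,\qquad F\ge\kappa+\frac1{16N^2}\quad\text{outside }\Omega.$$
*For fixed $(\omega_m,T_m)$, it depends affinely on $P$, $\Psi_0$ and $(a_m)$. If $\Psi$ is smooth, $\mu_1$ can be given a $C^\infty$ density.*

**Proof.** For each $m$, take the switch with $c=\omega_m/3$ and $Z=(T_m+\langle\omega_m,v(u)\rangle)/3$. Since $\ell=2D\langle c,v\rangle$, its cost on $\Omega$ is
$$Q_m-\tfrac43D\,\mathbb E|T_m-\langle\omega_m,y\rangle|.$$
Scale its lengths by $m^{-2}$ and its masses by $\frac34m^4a_m$. The radii and masses are summable, so the switches can be placed along a bounded segment as required by Lemma 2.

Add, in a further separated disc, the system of Lemma 4 for the form
$$Q^*=e+P-D\Psi_0-\tfrac34\sum_ma_mQ_m.$$
This is allowed because $\|Q^*-e\|\le360N^2\varepsilon_N\le1/(16N^4)$. Lemma 2 gives the formula on $\Omega$.

Outside $\Omega$, the switches have nonnegative cost, so $V\ge Q^*\ge(1-1/(16N^4))e$. Lemma 5 then gives the bound on $F$. Affine dependence follows from the construction.

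If $\Psi$ is smooth, give $\xi$ a fixed smooth density and use the smooth version of Lemma 4. The $m$th switch contributes to $\mu_1$ a density whose $C^k$ norm is at most $O(m^{8+2k})$ times that of $a_m\operatorname{Law}(T_m)$. The sum therefore converges in every $C^k$. ∎

Let $Y=y(\Omega)$, and regard $G=(eH-\kappa)/(HD)$ as a function of $y$. It is smooth near the compact set $Y$, which contains $0$ in its interior. We have $G(0)=0$, and Lemma 5 gives $G\ge c|y|^2$ on $Y$ for some $c>0$. When $P=0$, the Proposition yields
$$F-\kappa=HD\,(G-\Psi)\qquad\text{on }\Omega. \tag{5}$$
It remains to make $\Psi$ touch $G$ from below on a prescribed set.

**Lemma 6 (Prescribing the contact set).** *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $\varepsilon>0$. There is a smooth ridge sum $\Psi$ of size at most $\varepsilon$ such that $\Psi\le G$ on $Y$. The set where equality holds is an invertible linear image of $K$ contained in $\{|y|<\varepsilon\}$.*

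**Proof.** The Hessian of $G$ at $0$ is positive definite. We make a linear change of coordinates so that $G(y)=|y|^2+O(|y|^3)$. In these coordinates we will construct a sum with unit vectors $\omega_m$, in which $T_m$, $\sum a_m$ and the coefficients of $\Psi_0$ are all $O(\delta)$. Changing back and renormalizing the $\omega_m$ costs only bounded factors, so this suffices. We may also assume that $K$ lies in the open unit ball.

*Step 1: an exact ridge expansion.* Choose a smooth $g\ge0$ whose zero set is $K$. Put $R=8\sqrt n$, and let $\chi_0$ be a smooth cutoff that equals one for $|y|\le R$ and vanishes for $|y|\ge2R$. For small $\delta>0$, define
$$r_\delta(y)=\chi_0(y)\big(\delta^{-2}G(\delta y)-|y|^2-\delta g(y)\big).$$
Extend $r_\delta$ from $[-5R/2,5R/2]^n$ periodically. By Taylor's theorem, each of its $C^k$ norms is $O(\delta)$. With frequencies listed by increasing length, its Fourier series is
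$$r_\delta(y)=b_0+\sum_{m\ge1}b_m\cos(\langle k_m,y\rangle+\vartheta_m),$$
where $b_0=O(\delta)$ and $0\le b_m\le C_q\delta m^{-q}$ for every $q$.

Adding $\frac12b_m\langle k_m,y\rangle^2$ makes the $m$th term a convex function of $\langle k_m,y\rangle$. For small $\delta$, the quadratic function
$$\tfrac12|y|^2-\tfrac12\sum_mb_m\langle k_m,y\rangle^2$$
is positive definite, and so is a sum of $n$ squares of linear functions. We can therefore write
$$|y|^2+r_\delta(y)=b_0+\sum_{m\ge1}\varphi_m(\langle\omega_m,y\rangle),$$
with unit vectors $\omega_m$ and smooth convex $\varphi_m$, where the first $n$ terms are half the squares of the coordinates. The numbers $\varphi_m(0)$, $\varphi_m'(0)$ and $\|\varphi_m''\|_{C^k}$ decay rapidly, uniformly in $\delta$.

*Step 2: truncation.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\bar\varphi_m$ have the same value and slope as $\varphi_m$ at $0$, and second derivative $\chi\varphi_m''$. Then $\bar\varphi_m\le\varphi_m$, with equality on $[-1,1]$. For $m\le n$, we also have $\bar\varphi_m(t)\le2|t|$.

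Consequently, $\bar\Psi(y)=b_0+\sum_m\bar\varphi_m(\langle\omega_m,y\rangle)$ has these properties:

1. $\bar\Psi\le|y|^2+r_\delta$ everywhere, with equality for $|y|\le1$.
2. $\bar\Psi\le2\sqrt n|y|+\frac12|y|^2+r_\delta\le\frac34|y|^2+r_\delta$ for $|y|\ge R$.
3. $|\bar\Psi|\le C(1+|y|)$, with $C$ independent of $\delta$.

Put $\Psi(y)=\delta^2\bar\Psi(y/\delta)$. The function $\bar\varphi_m(s)$ differs from $\frac12\int|s-t|\chi(t)\varphi_m''(t)\,dt$ by an affine function whose coefficients decay rapidly. Thus
$$\Psi(y)=\Psi_0(y)+\frac\delta2\sum_m\int|\langle\omega_m,y\rangle-\delta t|\,\chi(t)\varphi_m''(t)\,dt.$$
This is a smooth ridge sum with the required $O(\delta)$ bounds.

*Step 3: the contact set.* Fix $\rho>0$ such that the ball $|y|\le\rho$ lies in $Y$ and $G\ge\frac78|y|^2$ on it. Take $\delta$ small.

- For $|y|\le\delta R$, property 1 gives $G-\Psi\ge\delta^3g(y/\delta)$, with equality for $|y|\le\delta$.
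- For $\delta R\le|y|\le\rho$, property 2 gives $G-\Psi\ge\frac18|y|^2-O(\delta^3)>0$.
- On the rest of $Y$, the function $G$ has a positive lower bound, while $\Psi=O(\delta)$ by property 3.

Hence $G\ge\Psi$ on $Y$, with equality exactly on $\delta K$. ∎

**Proof of the theorem.** Apply Lemma 6 with $\varepsilon=\varepsilon_N$, and then the Proposition with $P=0$. By (5), the minimum of $F$ is $\kappa$, and its minimizers form a homeomorphic copy of $K$. The measure $\mu_1$ has a smooth density, and the hypothesis of Lemma 1 holds.

Shrink this system into the interior of one cell. In each cell, add the same small smooth bump to all $N$ measures, with separation as in Lemma 2. These additions have zero barycenter cost. Choose their masses so that every table equals $C_0+\mathbf 1_{\{a=\pi^*(s)\}}$ for a large constant $C_0$, and normalize.

For this table, $\pi^*$ is the only policy that earns the maximal reward at every step from every state. So all the rewards induce $\pi^*$. The function $F$ has only been multiplied by a positive constant, and Lemma 1 completes the proof. ∎

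### Proof of Theorem 3

Take $N=3$. List the deterministic policies as $\pi_1,\dots,\pi_M$, where $M=A^S$, and write $\mathbf 1_\pi$ for the table $\mathbf 1_{\{a=\pi(s)\}}$. Let $\Sigma$ be the closed simplex of probability vectors $t\in\mathbb R^M$.

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [20]: *if $E_1,\dots,E_M\subset\Sigma$ are closed, and each $t\in\Sigma$ belongs to some $E_k$ with $t_k>0$, then the $E_k$ have a common point.*

*Step 1: competing minima.* Apply Lemma 6 to $M$ points on a circle, with a sufficiently small size bound below $\varepsilon_3/3$. The contact points $y^1,\dots,y^M$ lie on an ellipse, and the corresponding weights $\lambda^1,\dots,\lambda^M$ are interior to $\Omega$.

For each $k$, choose $f_k(y)=\langle\omega_k',y\rangle-b_k$, with $|\omega_k'|=1$ and $|b_k|\le1$, that is positive at $y^k$ and negative at every other $y^j$. Also choose an affine function $p_k$ of $\lambda$ that vanishes at $\lambda^k$ and has $|p_k|>1$ at every other $\lambda^j$ and at the three vertices $\mathbf e_i$ of $\bar\Lambda$. A large multiple of the equation of a generic line through $\lambda^k$ has these properties.

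Choose disjoint closed neighborhoods $U_j\subset\Omega$ of the $\lambda^j$ such that, on $U_j$,
$$f_j>0,\quad|p_j|<1,\qquad f_k<0,\quad|p_k|>1\quad(k\ne j).$$
For small $\varepsilon>0$, put $\Psi^t=\Psi+\varepsilon\sum_kt_k(f_k)_+$. Since $x_+=(x+|x|)/2$, this is a ridge sum of size at most $2\varepsilon_3/3$.

Let $F^t=\kappa+HD(G-\Psi^t)$. For small $\varepsilon$, we have $F^t>\kappa$ on $\Omega\setminus\bigcup_kU_k$ for all $t$. If $t_k=0$, then $F^t\ge\kappa$ on $U_k$. If $t_k>0$, then $F^t(\lambda^k)<\kappa$. Therefore
$$\operatorname*{argmin}_\Omega F^t\subset\bigcup_{k:\,t_k>0}U_k. \tag{6}$$

*Step 2: attaching a policy to each minimum.* Let cells $C,C'$ share a side, with unit normal $\mathbf n$ pointing into $C'$. Choose distinct points $z_+,z_-$ in the relative interior of that side. For small $\rho>0$, consider the two systems
$$\mu_i^\pm=\delta_{z_\pm+\rho(1\pm p_k(\mathbf e_i))\mathbf n}\qquad(i=1,2,3).$$
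Their only $\lambda$-barycenters are the Dirac masses at $z_\pm+\rho(1\pm p_k(\lambda))\mathbf n$.

For every $i$, the two atoms lie in the interiors of $C$ and $C'$, one in each. The same holds for the two barycenters when $\lambda\in U_j$ with $j\ne k$. When $\lambda\in U_k$, both barycenters lie in the interior of $C'$. Relative to the inputs, the pair thus moves one unit of mass from $C$ to $C'$ on $U_k$, and none on the other neighborhoods.

For each $k$ and $s$, use one such pair for every step of a path of adjacent cells from $C_{s,\pi^*(s)}$ to $C_{s,\pi_k(s)}$. Take all base points distinct. On $U_k$, the total change in the table is $\mathbf 1_{\pi_k}-\mathbf 1_{\pi^*}$. The costs of these systems sum to $\rho^2Q_0$ for a fixed form $Q_0$.

*Step 3: assembly.* Fix $\sigma>0$ such that the disc of the Proposition, scaled by $7\sigma$, fits in the interior of a cell. For small $\rho$, apply the Proposition to $\Psi^t$ and $P=-(\rho/\sigma)^2Q_0$. Scale the resulting system by $\sigma$, place it in that cell, and add the systems of Step 2.

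The three measures now have equal tables. In the interior of each cell, add a common atom so that every table becomes $C_0+\mathbf 1_{\pi^*}$, with $C_0$ independent of $t$. For small $\rho$, all these systems can be separated as in Lemma 2.

The sum has $F=\sigma^2F^t$ on $\Omega$ and $F\ge\sigma^2(\kappa+1/144)$ outside $\Omega$. Normalize it and call it $\boldsymbol\mu^t$. It is affine in $t$, because its total mass before normalization is constant.

Barycenters are supported in the convex hull of their inputs. By Lemmas 1 and 2 and by (6), every centroid of $\boldsymbol\mu^t$ therefore gives zero mass to cell boundaries, and has table proportional to $C_0+\mathbf 1_{\pi_k}$ for some $k$ with $t_k>0$.

*Step 4: smoothing.* Changing the inputs from $\mu_i$ to $\mu_i'$ changes $J$ uniformly by at most $\sum_iW_2(\mu_i,\mu_i')$. Hence a limit of centroids of converging inputs is a centroid of the limit. In particular, $\bigcup_t\operatorname{Cent}(\boldsymbol\mu^t)$ is compact.

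The map $\nu\mapsto r_\nu$ is continuous at each of these centroids, since they give zero mass to cell boundaries. So those that induce $\pi_k$ form a compact set. Inducing $\pi_k$ is an open condition on tables. This compact set therefore has a closed $W_2$-neighborhood $\mathcal N_k$ in which every reward induces $\pi_k$. The $\mathcal N_k$ are disjoint.

Let $\zeta_\eta$ be a smooth mollifier of radius $\eta$, and put
$$\mu_i^{t,\eta}=(1-\eta)\,\mu_i^t*\zeta_\eta+\eta\,\mathrm{Leb}_{[0,1]^2}.$$
The supports of the $\mu_i^t$ stay at a fixed positive distance from the cell boundaries. For small $\eta$, the new rewards thus have strictly positive smooth densities and equal tables, and they induce $\pi^*$.

We claim that, for small $\eta$ and all $t$,
$$\operatorname{Cent}(\boldsymbol\mu^{t,\eta})\subset\bigcup_{k:\,t_k>0}\mathcal N_k. \tag{7}$$
Otherwise there are counterexamples $(t^m,\eta_m,\nu_m)$ converging to some $(t,0,\nu)$. Then $\nu$ is a centroid of $\boldsymbol\mu^t$, so it is interior to some $\mathcal N_k$ with $t_k>0$. For large $m$, both $t_k^m>0$ and $\nu_m\in\mathcal N_k$, a contradiction.

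Fix such an $\eta$. The sets
$$E_k=\{t:\operatorname{Cent}(\boldsymbol\mu^{t,\eta})\cap\mathcal N_k\ne\emptyset\}$$
are closed, and (7) is the hypothesis of the KKM lemma. At a common point of the $E_k$, every $\pi_k$ is induced by a centroid.

Finally, let $t$ move along the edge between the first two vertices of $\Sigma$. By (7), any selection of centroids takes values in $\mathcal N_1\cup\mathcal N_2$, starts in $\mathcal N_1$ and ends in $\mathcal N_2$. These sets are closed and disjoint, so the selection is discontinuous. ∎

### Proof of Theorem 4

We reduce from computing the maximum cut size $k^*$ of a simple graph, which is NP-hard [21]. Remove isolated vertices, let $E$ be the edge set, and put $N=2|E|+1$. Identify the indices $j\ne2$ with the ordered pairs $(p,q)$ of adjacent vertices. For each vertex $x$, define
$$\omega^x_{(p,q)}=\mathbf 1_{\{x=p\}}-\mathbf 1_{\{x=q\}}.$$
We also regard $\omega^x$ as a vector in $\mathbb R^N$, with $\omega_2^x=0$. Its entries sum to zero, so $D\langle\omega^x,y\rangle=\frac12\lambda_2\langle\omega^x,\lambda-u\rangle$.

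Let $a=c_0N^{-17}$, where $c_0>0$ is a small absolute rational constant. Apply the Proposition with $P=0$ and $\Psi(y)=2a\sum_x|\langle\omega^x,y\rangle|$. Use $\xi=0$ and the finitely supported version of Lemma 4. By the explicit formulas in Lemmas 3 and 4, the system is finitely supported, rational and computable in polynomial time.

Writing $\eta=\lambda-u$, we have on $\Omega$
$$F=eH-a\lambda_2H\,h(\eta),\qquad h(\eta)=\sum_x|\langle\omega^x,\eta\rangle|=\max_{\sigma_x=\pm1}\Big\langle\sum_x\sigma_x\omega^x,\eta\Big\rangle.$$
The vector $\sum_x\sigma_x\omega^x$ has coordinate sum zero, and its squared length is eight times the size of the cut defined by $\sigma$. Hence
$$\max\Big\{h(\eta):\sum_i\eta_i=0,\ |\eta|=r\Big\}=r\sqrt{8k^*}\le2r\sqrt N. \tag{8}$$

Since $F(u)=\kappa$, every minimizer of $F$ lies in $\Omega$, where $H\le2N^2$. Lemma 5 and (8) show that a minimizer satisfies $|\eta|^2/(2N)\le4aN^{5/2}|\eta|$. Thus $|\eta|\le8aN^4$.

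For small $c_0$, this ball lies in $\Omega$. On it, with absolute implied constants,
$$e=\frac{N-1}{2N}-\frac{|\eta|^2}2,\qquad H=N^2+N^3|\eta|^2+O(N^4|\eta|^3),\qquad\lambda_2H=N+O(N^2|\eta|).$$
It follows that
$$F=\kappa+\frac{N^2(N-2)}2|\eta|^2-aNh(\eta)+O(a^3N^{16}).$$
By (8), the expression without the error term is minimized at radius $a\sqrt{8k^*}/(N(N-2))$, which is inside the ball. Lemma 1 gives
$$\min J^2=\kappa-\frac{4a^2k^*}{N-2}+O(a^3N^{16}).$$

For small $c_0$, the error is less than $a^2/(N-2)$. An estimate of $\min J^2$ within $a^2/(N-2)$ then determines the integer $k^*$. Since $\min J^2\le N^2$ and $a^2/(N-2)\ge c_0^2N^{-35}$, a factor $1+N^{-40}$ approximation of $\min J$ suffices for all large $N$. Normalizing the measures divides $J^2$ by their known rational mass. This proves the first assertion.

The diameter and the unnormalized mass of the system are polynomially bounded in $N$, so the normalized optimum is at least an inverse polynomial in $N$. Rounding a centroid to a square grid of mesh $\tau$ increases $J$ by at most $N\tau$. A grid with polynomially many points therefore preserves the optimum within a factor $1+N^{-40}$. The preceding estimate absorbs this additional factor, which proves the second assertion. ∎
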